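# Refinement versus stability in augmented Lagrangian algorithms for infinite-dimensional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian algorithm of Sachs and Sartenaer solves equality constrained problems in Hilbert space on nested Galerkin spaces, which it refines according to prescribed error bounds. It imposes no inf-sup condition. We ask whether refinement can take the place of stability, and how fast it must be.

If the subproblems are only solved to stationarity, then in general it cannot. Fix a surjective Jacobian with infinite-dimensional kernel. Limit points with this Jacobian can be forced by refinement to be Karush-Kuhn-Tucker points, for all smooth problems and algorithmic constants, if and only if the discrete inf-sup condition holds. If the constraint derivative is compact, a suitable rule does exist for limit points with surjective Jacobian. It suffices to approximate tangent vectors with residual $O(\mu)$, where $\mu$ is the penalty parameter, and this order is sharp.

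If the subproblems are minimized globally and the discrete problems have uniformly bounded feasible points, we characterize the refinement rules tied to $\mu$ that give the optimal value for all objectives bounded below without relaxation gap. Feasible points must be approximated with residual $o(\sqrt\mu)$. For the original rule with standard tolerances, the threshold is the sixth root of the prescribed bound.

**Key words:** Augmented Lagrangian methods, infinite-dimensional optimization, Galerkin approximation, inf-sup condition, locking

## 1 Introduction

This paper concerns the discretization of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X, \tag{1.1}$$

for smooth maps $f:X\to\mathbb R$ and $c:X\to Y$ and real Hilbert spaces $X$ and $Y$. Sachs and Sartenaer [16] work with Galerkin approximations of the augmented Lagrangian

$$\Phi(x,\lambda,\mu)=f(x)+\langle\lambda,c(x)\rangle+\frac1{2\mu}\|c(x)\|^2. \tag{1.2}$$

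Their Algorithm ALDISCR updates $\lambda$ and $\mu$ as in [6, 7]. Before each subproblem, it selects a level $n$ at which a user-supplied error bound $\epsilon_n$ is below the current tolerances. The spaces for $x$ and $\lambda$ need not be compatible in any way.

The analysis in [16] applies the error bounds at the next iterate, which is unknown when the level is selected. For Galerkin schemes, however, only pointwise consistency is verified there. This leaves a basic question: *for which sequences $\epsilon_n$ does the algorithm work, and is there always one?* The answer depends on the inner iteration and on the nonlinearity.

- If the inner iteration only produces a small gradient, there need not be one. For a surjective Jacobian with infinite-dimensional kernel, either the inf-sup condition holds and every refinement works, or there is a smooth constraint for which no sequence works (Theorem 4.2).
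- If $c'$ is compact, some sequence works for all limit points with surjective Jacobian. The sufficient accuracy $O(\mu)$ for tangent vectors cannot be relaxed in general (Theorem 4.4).
- If the subproblems are minimized, accuracy $o(\sqrt\mu)$ for feasible points suffices, provided the objective is bounded below and has no relaxation gap. It is also necessary when the discrete problems have uniformly bounded feasible points (Theorems 5.1 and 5.3).

For linear problems, Uzawa methods can avoid the inf-sup condition by controlling the residuals of the infinite-dimensional subproblems [2, 3, 8]. The sufficiency of that condition, and the locking of unstable elements, are classical [5]. Sufficient couplings between mesh and penalty parameter, involving the squared approximation error divided by $\mu$, are familiar for pure penalty methods [1, 9]. Neuenhofen and Kerrigan [13] couple the two for nonlinear control problems. Our approximation of feasible points uses the recovery sequences of epi-convergence (see [15]).

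Without discretization, global optimality of limit points has been proved for safeguarded methods in Banach spaces [10] and for modified multiplier updates in finite dimensions [12]. The recent method of [4] enforces $\mu_k\|\lambda_k\|^2\to0$ by a safeguard, whereas we derive this limit for the unsafeguarded algorithm on changing spaces. To our knowledge, the necessary conditions and sharp orders below are new.

Notation is fixed in §2 and the algorithm is recalled in §3. We study stationary inner iterations in §4 and minimizing ones in §5, which ends with an application to the Stokes problem. Two constructions are deferred to the appendix.

## 2 The problem and notation

Two assumptions are in force throughout.

**AS1:** The maps $f$ and $c$ are of class $C^2$, with second derivatives bounded on bounded sets.

**AS2:** The subspaces $X_0\subseteq X_1\subseteq\dots$ and $\{0\}\ne Y_0\subseteq Y_1\subseteq\dots$ are finite-dimensional, with unions dense in $X$ and $Y$.

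Let $\pi_n^X$ and $\pi_n^Y$ be the orthogonal projections onto these subspaces. As in [16, §5.2], $c_n$ is the restriction of $\pi_n^Yc$ to $X_n$, and $\Phi_n$ is (1.2) with $c_n$ in place of $c$. For $x\in X_n$ and $\lambda\in Y_n$,

$$\nabla_x\Phi_n(x,\lambda,\mu)=\pi_n^X\big[\nabla f(x)+c'(x)^*(\lambda+c_n(x)/\mu)\big], \tag{2.1}$$

$$\Phi_n(x,\lambda,\mu)=f(x)+\frac\mu2\|\lambda+c_n(x)/\mu\|^2-\frac\mu2\|\lambda\|^2. \tag{2.2}$$

By AS2, projecting a convergent sequence onto levels that tend to infinity preserves its limit.

We write $\mathcal F=c^{-1}(0)$ and $f_*=\inf_{\mathcal F}f$. A point $x\in\mathcal F$ is a Karush-Kuhn-Tucker (KKT) point if $\nabla f(x)$ lies in the range of $c'(x)^*$. The inf-sup constants of $A\in\mathcal L(X,Y)$ are

$$\sigma_n(A)=\min\{\|\pi_n^XA^*q\|:\ q\in Y_n,\ \|q\|=1\}.$$

A *gauge* is a nonincreasing sequence of positive numbers that tends to zero.

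**Definition 2.1** Let $\theta$ be a gauge.

(a) It *resolves $\mathcal F$* if every $z\in\mathcal F$ is the limit of points $z_n\in X_n$ with $\|c_n(z_n)\|=o(\sqrt{\theta_n})$.

(b) It *resolves the tangent space at $x_*$* if the following holds for all $w$ in a dense subset of $\ker c'(x_*)$. Whenever $n_k\to\infty$ and $x_k\in X_{n_k}$ tends to $x_*$, there are $w_k\in X_{n_k}$ with $w_k\to w$ and $\|c_{n_k}'(x_k)w_k\|=O(\theta_{n_k})$.

Property (a) says that

$$\Lambda_n(z)\overset{\rm def}=\min_{x\in X_n}\big(\|x-z\|^2+\|c_n(x)\|^2/\theta_n\big)^{1/2}\to0\qquad(z\in\mathcal F). \tag{2.3}$$

Each $\Lambda_n$ is 1-Lipschitz, so it suffices to check a dense subset of $\mathcal F$. In particular, (a) holds if $\operatorname{dist}(z,X_n)=o(\sqrt{\theta_n})$ on such a subset. No regularity of the solution of (1.1) is required.

## 3 Description of the algorithm

We keep the step numbers of [16] and omit the stopping test in Step 2. Our $\alpha,\beta$ are called $\alpha_\eta,\beta_\eta$ there.

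**Algorithm ALDISCR**

**Step 0 [Initialization].** Constants $\mu_0,\tau,\alpha,\beta\in(0,1)$ are given. Choose $n_0$ and $\lambda_0\in Y_{n_0}$, and put $\omega_0=\mu_0$, $\eta_0=\mu_0^\alpha$, $k=0$.

**Step 1 [Inner iteration].** Compute $x_k\in X_{n_k}$ with

$$\|\nabla_x\Phi_{n_k}(x_k,\lambda_k,\mu_k)\|\le\omega_k/2, \tag{3.1}$$

and put $\bar\lambda_k=\lambda_k+c_{n_k}(x_k)/\mu_k$.

**Step 3 [Updates].** Take Step 3a if $\|c_{n_k}(x_k)\|\le\eta_k$, and Step 3b otherwise.

**Step 3a.** Put $\lambda_{k+1}=\bar\lambda_k$, $\ \mu_{k+1}=\mu_k$, $\ \omega_{k+1}=\omega_k\mu_k$, $\ \eta_{k+1}=\eta_k\mu_k^\beta$.

**Step 3b.** Put $\lambda_{k+1}=\lambda_k$, $\ \mu_{k+1}=\tau\mu_k$, $\ \omega_{k+1}=\mu_{k+1}$, $\ \eta_{k+1}=\mu_{k+1}^\alpha$.

**Step 4 [Refinement].** Select $n_{k+1}\ge n_k$, increase $k$ by one and return to Step 1.

A *run* is an infinite execution with $n_k\to\infty$. For gauges $\epsilon$ and $\theta$ we consider two restrictions on Step 4, each imposed for $k\ge1$:

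$$\text{Rule S}(\epsilon):\quad\epsilon_{n_k}<\mu_k\omega_k,\qquad\qquad\text{Rule P}(\theta):\quad\theta_{n_k}\le\mu_k.$$

Rule S is essentially the rule of [16], which reads

$$\epsilon_{c,n_k}<\min\{\gamma\eta_k,\mu_k\omega_k\},\qquad\epsilon_{\Phi,n_k}\le\omega_k/2$$

for some $\gamma\in(0,1)$. These conditions imply S$(\epsilon_c)$. Since $\omega_k\le\eta_k$, they follow from S$(\epsilon_c/\gamma+2\epsilon_\Phi)$. Rule P ties the level to the penalty parameter alone.

The iterations with $\mu_k=\tau^i\mu_0$ form *stage* $i$. The iteration in *position* $l=1,2,\dots$ of its stage has

$$\omega_k=\mu_k^l,\qquad\eta_k=\mu_k^{\alpha+\beta(l-1)}. \tag{3.2}$$

Thus $\omega_k$ and $\eta_k$ tend to zero in every run. We set

$$L=\min\{l\ge1:\ \alpha+\beta(l-1)\ge1/2\}.$$

The standard values $\alpha=0.1$, $\beta=0.9$ [14, Algorithm 17.4] give $L=2$.

Let $\mathcal U$ be the set of iterations that take Step 3a, and define

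$$u_k=\sqrt{\mu_k}\|\lambda_k\|,\qquad\bar u_k=\sqrt{\mu_k}\|\bar\lambda_k\|,\qquad b=\limsup_{k\in\mathcal U}\,(\bar u_k-u_k)_+,$$

with $b=0$ if $\mathcal U$ is finite. The first two parts of the next lemma are known [7, 16].

**Lemma 3.1** *Every run has the following properties.*

*(i) If $\inf\mu_k>0$, then $c_{n_k}(x_k)\to0$, and $\lambda_k$ and $\bar\lambda_k$ converge to the same limit.*

*(ii) If $\mu_k\to0$, then $\mu_k\lambda_k\to0$.*

*(iii) If $\mu_k\to0$, then $\limsup u_k\le Lb/(1-\sqrt\tau)$.*

**Proof.** In (i), all late iterations take Step 3a and $\eta_k$ decreases geometrically, which gives the result.

Now let $\mu_k\to0$, so that all stages are finite, and write $\mu=\tau^i\mu_0$. By (3.2), the maximum $V_i$ of $\mu_k\|\lambda_k\|$ over stage $i$ satisfies

$$V_i\le\tau V_{i-1}+\mu^\alpha/(1-\mu^\beta).$$

This proves (ii).

For (iii) we may assume $b<\infty$. Each update in a position $l\le L$ increases $u_k$ by at most $b+o(1)$ as $i\to\infty$. An update in a position $l>L$ increases it by at most $\eta_k/\sqrt\mu\le\mu^{\beta(l-L)}$. Step 3b multiplies it by $\sqrt\tau$. The maximum $U_i$ of $u_k$ over stage $i$ therefore satisfies

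$$U_i\le\sqrt\tau\,U_{i-1}+Lb+o(1),$$

and (iii) follows. □

## 4 Convergence analysis for stationary inner iterations

In this section nothing beyond (3.1) is asked of $x_k$.

**Lemma 4.1** *Let a subsequence $\{x_k\}$, $k\in\mathcal K$, of a run converge to $x_*$, and let $A=c'(x_*)$ be surjective. Suppose that for each $w$ in a dense subset of $\ker A$ there are $w_k\in X_{n_k}$ with $w_k\to w$ and $\|c'_{n_k}(x_k)w_k\|=O(\mu_k)$ for $k\in\mathcal K$. Then $x_*$ is a KKT point.*

**Proof.** All limits are taken along $\mathcal K$. We claim that

$$c(x_*)=0\quad\text{and}\quad\langle\bar\lambda_k,c'_{n_k}(x_k)w_k\rangle\to0. \tag{4.1}$$

If $\inf\mu_k>0$, this follows from Lemma 3.1(i), since $c'_{n_k}(x_k)w_k\to Aw=0$. If $\mu_k\to0$, multiply (2.1) by $\mu_k$. By (3.1) and Lemma 3.1(ii), the limit is $A^*c(x_*)=0$, so $c(x_*)=0$. Hence $\mu_k\bar\lambda_k\to0$, and (4.1) holds again.

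Testing (2.1) with $w_k$ now gives $\langle\nabla f(x_*),w\rangle=0$. Thus $\nabla f(x_*)$ lies in $(\ker A)^\perp$, which is the range of $A^*$. □

### 4.1 General constraints

Over the class of all smooth constraints, the speed of refinement makes no difference.

**Theorem 4.2** *Let $A\in\mathcal L(X,Y)$ be surjective.*

*(i) If $\liminf\sigma_n(A)>0$, then for every problem and every run, each limit point $x_*$ with $c'(x_*)=A$ is a KKT point.*

*(ii) Let $\liminf\sigma_n(A)=0$ and $\dim\ker A=\infty$. Then there is a $C^\infty$ map $c$ satisfying AS1, with $c(0)=0$, $c'(0)=A$ and $c'(x)$ surjective for all $x$, that has the following property. For every $f$, every sufficiently small $\mu_0$ and every gauge $\epsilon$, some run obeying S$(\epsilon)$ converges to $0$. Its iterates are exact local minimizers of the subproblems. The bound on $\mu_0$ does not depend on $\epsilon$.*

In (ii), the limit is not a KKT point if, for instance, $f(x)=\|x-v\|^2$ with $0\ne v\in\ker A$.

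**Proof.** Part (i) is the usual stability argument. Along a subsequence converging to $x_*$, the operators $B_k=c'_{n_k}(x_k):X_{n_k}\to Y_{n_k}$ eventually satisfy $\|B_k^*q\|\ge\sigma\|q\|$ for a fixed $\sigma>0$. They therefore have uniformly bounded right inverses $B_k^+$. For $w\in\ker A$ put

$$w_k=(I-B_k^+B_k)\pi^X_{n_k}w.$$

Then $B_kw_k=0$, and $w_k\to w$ because $B_k\pi^X_{n_k}w\to0$. Lemma 4.1 applies. Part (ii) is proved in Appendix A. □

The run in (ii) selects unfavourable levels. In the next example the data are quadratic and every strictly increasing choice of levels admits a failing run. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, put $Y_{-1}=\{0\}$, and take

$$X=\mathbb R\times\ell^2\times\ell^2,\quad Y=\ell^2,\quad Y_n=\operatorname{span}(e_0,\dots,e_n),\quad X_n=\mathbb R\times Y_n\times Y_{n-1}. \tag{4.2}$$

**Example 4.3** For $x=(t,s,y)$ let

$$f(x)=-t-\tfrac12\|s\|^2,\qquad c(x)=y+ts.$$

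Then $c'(x)$ is always surjective, and

$$\nabla f(x)+c'(x)^*\lambda=(-1+\langle s,\lambda\rangle,\ -s+t\lambda,\ \lambda). \tag{4.3}$$

This vector never vanishes, so there is no KKT point.

Take $\lambda_0=0$ and any strictly increasing levels. Then $\lambda_k\in Y_{n_k-1}$, and

$$x_k=(\mu_k^{1/2},\ \mu_k^{1/4}e_{n_k},\ -\mu_k\lambda_k)$$

belongs to $X_{n_k}$. It gives $\bar\lambda_k=\mu_k^{-1/4}e_{n_k}$, so the discrete gradient vanishes by (2.1) and (4.3). Since $\|c_{n_k}(x_k)\|\ge\mu_k^{3/4}$, Lemma 3.1(i) forces $\mu_k\to0$. Lemma 3.1(ii) then gives $x_k\to0$.

This example satisfies Assumptions AS1–AS3, AS8 and AS9 of [16]. The closing assertion of [16, §5.2], that these suffice for global convergence, therefore needs an additional hypothesis. The argument of [16, §5.1] remains valid when the prescribed error bounds hold at the computed iterates.

### 4.2 Constraints with compact derivative

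We call $c'$ *compact* if it maps bounded sets to relatively compact subsets of $\mathcal L(X,Y)$. An example is the semilinear state equation $c(y,u)=y+(-\Delta)^{-1}(y^3-u)$ on $H_0^1\times L^2$, over a bounded domain in dimension at most three.

**Theorem 4.4**

*(i) Let $x_*$ be a limit point of a run, let $c'(x_*)$ be surjective, and let $\theta$ resolve the tangent space at $x_*$. If $\theta_{n_k}=O(\mu_k)$, then $x_*$ is a KKT point. This applies under Rules P$(\theta)$ and S$(\theta^2)$.*

*(ii) If $c'$ is compact, there is one gauge that resolves the tangent space at every point where $c'$ is surjective.*

*(iii) Let $\theta_n=\tau^n\mu_0$, and let $\delta$ be any gauge with $\delta_n/\theta_n\to\infty$. On the spaces (4.2) there is a problem, with $c'$ compact and everywhere surjective, for which $\delta$ resolves the tangent space at $0$ and $0$ is not a KKT point. Nevertheless, a run obeying both P$(\theta)$ and S$(\theta^2/2)$ converges to $0$.*

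**Proof.** Part (i) follows from Lemma 4.1 and $\omega_k\le\mu_k$.

For (ii), let $w^1,w^2,\dots$ be dense in the unit ball of $X$. Where $c'(x)$ is surjective, the orthogonal projection onto its kernel is

$$P(x)=I-c'(x)^*\big(c'(x)c'(x)^*\big)^{-1}c'(x).$$

This expression depends continuously on $B=c'(x)$ on the closed set $\{B:BB^*\ge I/m\}$. Hence

$$K_m=\{0\}\cup\{P(x)w^i:\ i\le m,\ \|x\|\le m,\ c'(x)c'(x)^*\ge I/m\}$$

is relatively compact. The numbers $\delta_{n,m}=\sup_{v\in K_m}\operatorname{dist}(v,X_n)\le1$ thus decrease to zero as $n\to\infty$, and

$$\theta_n=2^{-n}+\sum_{m\ge1}2^{-m}\delta_{n,m}$$

is a gauge.

Let $c'(x_*)$ be surjective, let $x_k\to x_*$ as in Definition 2.1(b), and fix $i$. For some $m$ we have $P(x_k)w^i\in K_m$ for all large $k$. The vectors $w_k=\pi^X_{n_k}P(x_k)w^i$ tend to $P(x_*)w^i$, and

$$\|c'(x_k)w_k\|\le2^m\|c'(x_k)\|\,\theta_{n_k}.$$

The required property passes to the span of the vectors $P(x_*)w^i$, which is dense in $\ker c'(x_*)$.

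Part (iii) is proved in Appendix B. □

## 5 Convergence analysis for minimizing inner iterations

From now on $\mathcal F\ne\emptyset$. For $z\in X_{n_k}$ put

$$g_k(z)=\Phi_{n_k}(x_k,\lambda_k,\mu_k)-\Phi_{n_k}(z,\lambda_k,\mu_k).$$

A run is *minimizing* if $\sup_zg_k(z)\to0$. It is *proximal* if for each $R>0$ there is $M\ge0$ such that

$$g_k(z)\le M(\omega_k+\|z-x_k\|^2)\quad\text{for all $k$ and all $z\in X_{n_k}$ with }\|z-x_k\|\le R. \tag{5.1}$$

If $c$ is affine, every run with bounded iterates is proximal. Indeed, $\Phi_n-f$ is then convex in $x$, so (5.1) follows from (3.1) and a Taylor expansion of $f$.

The next two assumptions are used only where stated. The first excludes a relaxation gap.

**AS3:** The function $f$ is bounded below. Moreover, $\liminf f(x_k)\ge f_*$ for all sequences $x_k\in X_{n_k}$ with $n_k\to\infty$ and $c_{n_k}(x_k)\to0$.

**AS4:** There is a bounded sequence $z_n^0\in X_n$ with $c_n(z_n^0)=0$ for all large $n$.

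By weak compactness, AS3 holds if $f$ is coercive and weakly lower semicontinuous and $c$ is weakly sequentially continuous. AS4 holds if some $X_n$ meets $\mathcal F$.

### 5.1 Sufficient conditions

By (2.2), every $z\in X_{n_k}$ satisfies

$$f(x_k)-f(z)-g_k(z)\le\frac12\Big(u_k+\frac{\|c_{n_k}(z)\|}{\sqrt{\mu_k}}\Big)^2-\frac12\bar u_k^2. \tag{5.2}$$

Consequently,

$$\bar u_k-u_k\le\frac{\|c_{n_k}(z)\|}{\sqrt{\mu_k}}+\big(2[f(z)-f(x_k)+g_k(z)]_+\big)^{1/2}. \tag{5.3}$$

The definition of $\bar\lambda_k$ also gives

$$\|c_{n_k}(x_k)\|\le\sqrt{\mu_k}\,(u_k+\bar u_k). \tag{5.4}$$

**Theorem 5.1** *Let $\theta$ resolve $\mathcal F$, and consider a run with $\theta_{n_k}=O(\mu_k)$.*

*(i) If the run is minimizing and AS3 holds, then $f(x_k)\to f_*$ and $c_{n_k}(x_k)\to0$.*

*(ii) If the run is proximal and its iterates lie in a compact set, then every limit point $x_*$ is feasible. It is a KKT point if $c'(x_*)$ is surjective.*

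*In both cases, $\mu_k\to0$ implies $\mu_k\|\lambda_k\|^2\to0$.*

**Proof.** For $z\in\mathcal F$, Definition 2.1(a) provides $z^k\in X_{n_k}$ with $z^k\to z$ and $\|c_{n_k}(z^k)\|=o(\sqrt{\mu_k})$.

We first show that $b=0$. We may assume that $\mathcal U$ is infinite. Along $\mathcal U$ we have $\|c_{n_k}(x_k)\|\le\eta_k\to0$. In case (i), AS3 and (5.3) give $b^2\le2(f(z)-f_*)$ for every $z\in\mathcal F$, so $b=0$. In case (ii), choose a subsequence of $\mathcal U$ along which $(\bar u_k-u_k)_+\to b$ and $x_k$ converges. Its limit $z$ is feasible, and $z^k-x_k\to0$ along it. Then (5.1) and (5.3) give $b=0$.

By Lemma 3.1, either $\mu_k\to0$ and $u_k\to0$, or $\inf\mu_k>0$ and $u_k,\bar u_k$ have a common finite limit. This proves the last assertion. In either situation, (5.2) yields

$$\limsup_{k\to\infty}\,[f(x_k)-g_k(z^k)]\le f(z)\qquad(z\in\mathcal F). \tag{5.5}$$

Next fix $z\in\mathcal F$. In both (i) and (ii), $f(z^k)-f(x_k)+g_k(z^k)$ is bounded above, so $\bar u_k$ is bounded by (5.3). Hence $c_{n_k}(x_k)\to0$, by (5.4) if $\mu_k\to0$ and by Lemma 3.1(i) otherwise.

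In case (i), (5.5) gives $\limsup f(x_k)\le f_*$, and AS3 gives the matching lower bound.

In case (ii), every limit point $x_*$ is now feasible. Taking $R=1$ in (5.1), we obtain from (5.5)

$$f(x_*)\le f(z)+M\|z-x_*\|^2\qquad(z\in\mathcal F,\ \|z-x_*\|<1).$$

Thus $x_*$ is a local minimizer of $f+M\|\cdot-x_*\|^2$ on $\mathcal F$. A local minimizer at which $c'$ is surjective is a KKT point [11, §9.3], and the added term has zero gradient at $x_*$. □

Rule S$(\epsilon)$ immediately gives $\epsilon_{n_k}^{1/2}\le\mu_k$. More is true, because late stages cannot end before position $L$.

**Lemma 5.2** *Assume AS4, and consider a run for which*

$$D\overset{\rm def}=\limsup\,[f(z^0_{n_k})-f(x_k)+g_k(z^0_{n_k})]_+<\infty.$$

*Then*

$$\limsup\frac{\|c_{n_k}(x_k)\|^2}{\mu_k}\le\kappa D,\qquad\kappa=2\Big(1+\frac{2L}{1-\sqrt\tau}\Big)^2. \tag{5.6}$$

*If the run obeys S$(\epsilon)$, then also $\epsilon_{n_k}^{1/(L+1)}=O(\mu_k)$.*

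**Proof.** If $\inf\mu_k>0$, the first claim follows from Lemma 3.1(i) and the second is trivial. Let $\mu_k\to0$. By (5.3), $\limsup(\bar u_k-u_k)_+\le\sqrt{2D}$. Lemma 3.1(iii) and (5.4) then give (5.6).

For $l<L$ we have $\alpha+\beta(l-1)<1/2$. By (3.2) and (5.6), every sufficiently late stage takes Step 3a in these positions, and so reaches position $L$. There Rule S$(\epsilon)$ forces $\epsilon_n<\mu^{L+1}$, where $\mu$ is the penalty parameter of the stage. Levels never decrease, so $\epsilon_{n_k}<(\mu_k/\tau)^{L+1}$ throughout the next stage. □

The number $D$ is finite for both kinds of run in Theorem 5.1. Under AS4, that theorem therefore applies to Rule S$(\epsilon)$ whenever $\epsilon^{1/(L+1)}$ resolves $\mathcal F$. A sufficient condition is

$$\operatorname{dist}(z,X_n)=o\big(\epsilon_n^{1/(2L+2)}\big)\quad\text{for $z$ in a dense subset of }\mathcal F. \tag{5.7}$$

### 5.2 Necessary conditions

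Fix $c$, the subspaces and the constants of Step 0. We call a rule *reliable* if, for every $f$ satisfying AS1 and AS3, every minimizing run that obeys it has $f(x_k)\to f_*$.

**Theorem 5.3** *Assume AS4.*

*(i) Rule P$(\theta)$ is reliable if and only if $\theta$ resolves $\mathcal F$.*

*(ii) Rule S$(\epsilon)$ is reliable if $\epsilon^{1/(L+1)}$ resolves $\mathcal F$. The converse holds provided that*

$$p\overset{\rm def}=\min\Big\{\beta,\ \frac{\alpha+\beta(L-1)}{L+2}\Big\}>\frac1{2L+2}. \tag{5.8}$$

*In both converse statements, failure occurs with exact global minimization and an objective $f(x)=\frac\nu2\|x-z\|^2$, where $\nu>0$ and $z\in\mathcal F$.*

For $\alpha=0.1$ and $\beta=0.9$, condition (5.8) reads $1/4>1/6$.

**Proof.** Sufficiency follows from Theorem 5.1 and Lemma 5.2. We prove both converses together, putting $\theta=\epsilon^{1/(L+1)}$ in case (ii).

Suppose that $\theta$ does not resolve $\mathcal F$. By (2.3), there are $z\in\mathcal F$, $\rho>0$ and an infinite set $\mathcal N$ of levels such that

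$$\|x-z\|^2+\|c_n(x)\|^2/\theta_n\ge2\rho\qquad(x\in X_n,\ n\in\mathcal N). \tag{5.9}$$

Choose $\nu>0$ so small that $\kappa\frac\nu2\sup_n\|z_n^0-z\|^2<\tau\rho$, and let $f(x)=\frac\nu2\|x-z\|^2$. Then $f_*=0$ and AS3 holds.

Start with $n_0\in\mathcal N$ and $\lambda_0=0$. Let each $x_k$ be a global minimizer of the subproblem, which is coercive by (2.2). Keep the current level $n$ unless the rule forbids it. In case (i), also leave it as soon as

$$\|c_n(x_k)\|^2\le\rho\theta_n. \tag{5.10}$$

On leaving a level, move to a higher level in $\mathcal N$ that the rule allows.

Every level is eventually left. In case (ii) this is because $\omega_k\to0$. In case (i), staying forever would give $\inf\mu_k>0$, and Lemma 3.1(i) would then produce (5.10). We have therefore constructed a run. Since $g_k\le0$ and $f\ge0$, Lemma 5.2 shows that

$$\|c_{n_k}(x_k)\|^2\le\tau\rho\mu_k\le\rho\mu_{k+1}\quad\text{for large }k. \tag{5.11}$$

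Let $k$ be the last iteration on a sufficiently high level $n$. We claim that (5.10) holds. If $\mu_{k+1}\le\theta_n$, it follows from (5.11). In case (i), the only other reason for leaving is (5.10) itself.

In case (ii), let $l$ be the position of iteration $k+1$. As level $n$ is forbidden,

$$\mu_{k+1}^{l+1}\le\theta_n^{L+1}.$$

If $l\le L$, this again gives $\mu_{k+1}\le\theta_n$. If $l>L$, iteration $k$ took Step 3a in position $l-1$, and

$$\alpha+\beta(l-2)=[\alpha+\beta(L-1)]+\beta(l-L-1)\ge p(l+1).$$

Therefore, by (5.8),

$$\|c_n(x_k)\|\le\mu_{k+1}^{p(l+1)}\le\theta_n^{p(L+1)}=o(\sqrt{\theta_n}).$$

This proves the claim. By (5.9) and (5.10), $f(x_k)\ge\nu\rho/2$ infinitely often. □

Even when (5.8) fails, the order in (5.7) cannot be improved.

**Example 5.4** Let the constants of Step 0 be arbitrary. Put $\theta_n=\tau^n\mu_0$, $\epsilon_n=\theta_n^{L+1}/2$ and $T=2^{L+1}$. With $Y_n$ as in (4.2), take $X=\mathbb R\times\ell^2$, $X_n=\mathbb R\times Y_{n-1}$ and

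$$f(t,y)=\tfrac12(t-T)^2,\qquad c(t,y)=y-t\sum_j\sqrt{\theta_j}\,e_j.$$

Then $f_*=0$, AS3 and AS4 hold, and (5.7) holds with $O$ in place of $o$.

Start from $\lambda_0=0$, use level $i$ throughout stage $i$, and minimize exactly. The minimizer has $t=(T+\sqrt{\theta_i}\langle\lambda_k,e_i\rangle)/2$. The inner product vanishes at the start of the stage, and each multiplier update halves $t$. Hence $t=2^{-l}T$ in position $l$.

In position $L$ the residual is at least $2\sqrt{\theta_i}>\eta_k$, so no stage continues beyond it. The run thus obeys S$(\epsilon)$, but $f(x_k)\ge T^2/8$ for all $k$.

### 5.3 Application to the Stokes problem

Let $\Omega=(0,1)^2$. Equip $X=H_0^1(\Omega)^2$ with the Dirichlet norm, and let $Y$ consist of the functions in $L^2(\Omega)$ with mean zero. For $\nu>0$ and $\ell\in X^*$ take

$$f(x)=\frac\nu2\|x\|^2-\ell(x),\qquad c(x)=\operatorname{div}x.$$

Divide $\Omega$ into squares of side $h_n=2^{-n-1}$, and cut each along the diagonal parallel to $(1,1)$. Let $X_n$ and $Y_n$ be the piecewise linear and piecewise constant subspaces. This pair locks completely: the only discrete feasible point is $0$, as also follows from (5.12) below.

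**Corollary 5.5** *All runs obeying P$(\theta)$ converge in $X$ to the solution, for all $\nu$ and $\ell$, if and only if $h_n^2=o(\theta_n)$. For $\alpha=0.1$ and $\beta=0.9$, the same holds for S$(\epsilon)$ if and only if $h_n^6=o(\epsilon_n)$.*

**Proof.** AS3 and AS4 hold. Every run is minimizing, since strong convexity and (3.1) give $g_k\le\omega_k^2/(8\nu)$. If $f(x_k)\to f_*$ and $c_{n_k}(x_k)=\operatorname{div}x_k\to0$, then $x_k$ converges weakly to the unique solution. Convergence of the values then gives convergence of the norms, so the convergence is strong. The objectives in Theorem 5.3 have the present form up to a constant. By §§5.1–5.2, it remains to show that $\theta$ resolves $\mathcal F$ exactly when $h_n^2=o(\theta_n)$.

Smooth compactly supported divergence-free fields are dense in $\mathcal F$ [17, Chapter I, Theorem 1.6]. Their distance to $X_n$ is $O(h_n)$, which gives sufficiency.

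For necessity, let $x=(v,w)\in X_n$ and $d=v-w$. On each square, the divergence on the upper triangle minus that on the lower triangle equals

$$(d_{11}-d_{10}-d_{01}+d_{00})/h_n,$$

where $d_{ij}$ are the values of $d$ at the corners. Sum over the squares below and to the left of a node. By the boundary condition, the numerators add up to the value of $d$ at that node. Each triangle has area $h_n^2/2$, so

$$\|v-w\|_{L^\infty}\le\frac2{h_n}\|\operatorname{div}x\|_{L^1}\le\frac2{h_n}\|c_n(x)\|. \tag{5.12}$$

Suppose that $\theta$ resolves $\mathcal F$ and that $\theta_n=O(h_n^2)$ along a subsequence. Then (5.12) forces the two components of every $z\in\mathcal F$ to coincide. This is false for the curl of a nonzero test function. □

## 6 Conclusion

For general smooth constraints and stationary inner iterations, no prescribed speed of refinement replaces the inf-sup condition. Refinement does replace it under the hypotheses of Theorems 4.4 and 5.1, with the sharp orders $O(\mu)$ for tangent vectors and $o(\sqrt\mu)$ for feasible points. In the latter setting, the bounds supplied to the algorithm may greatly underestimate the true error.

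These results concern global convergence, and the necessary conditions refer to the worst admissible run. We have not shown that the penalty parameter stays away from zero, or that the linear rate of [16] survives, under these weaker rules.

## References

[1] I. Babuška. The finite element method with penalty. *Math. Comp.*, 27:221–228, 1973.

[2] C. Bacuta and P. Monk. Multilevel discretization of symmetric saddle point systems without the discrete LBB condition. *Appl. Numer. Math.*, 62:667–681, 2012.

[3] E. Bänsch, P. Morin and R. H. Nochetto. An adaptive Uzawa FEM for the Stokes problem: convergence without the inf-sup condition. *SIAM J. Numer. Anal.*, 40:1207–1229, 2002.

[4] E. G. Birgin, A. De Marchi and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[5] D. Boffi, F. Brezzi and M. Fortin. *Mixed Finite Element Methods and Applications*. Springer, 2013.

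[6] A. R. Conn, N. I. M. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM J. Optim.*, 6:674–703, 1996.

[7] A. R. Conn, N. I. M. Gould and Ph. L. Toint. A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds. *SIAM J. Numer. Anal.*, 28:545–572, 1991.

[8] S. Dahlke, W. Dahmen and K. Urban. Adaptive wavelet methods for saddle point problems: optimal convergence rates. *SIAM J. Numer. Anal.*, 40:1230–1262, 2002.

[9] R. S. Falk and J. T. King. A penalty and extrapolation method for the stationary Stokes equations. *SIAM J. Numer. Anal.*, 13:814–829, 1976.

[10] C. Kanzow, D. Steck and D. Wachsmuth. An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.*, 56:272–291, 2018.

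[11] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[12] H. Z. Luo, X. L. Sun and D. Li. On the convergence of augmented Lagrangian methods for constrained global optimization. *SIAM J. Optim.*, 18:1209–1230, 2007.

[13] M. P. Neuenhofen and E. C. Kerrigan. Dynamic optimization with convergence guarantees. arXiv:1810.04059, 2018.

[14] J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, 2006.

[15] J. O. Royset. Consistent approximations in composite optimization. arXiv:2201.05250, 2022.

[16] E. W. Sachs and A. Sartenaer. A class of augmented Lagrangian algorithms for infinite-dimensional optimization with equality constraints. Technical report, FUNDP, Namur, 2005.

[17] R. Temam. *Navier–Stokes Equations: Theory and Numerical Analysis*. North-Holland, 1977.

## Appendix

### A Proof of Theorem 4.2(ii)

We perturb $A$ on small balls, in directions of $Y_n$ that are almost orthogonal to $AX_n$.

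Let $v_1,v_2,\dots$ be orthonormal in $\ker A$. Choose levels $m_1<m_2<\dots$ and unit vectors $q_j\in Y_{m_j}$ such that

$$\|\pi^X_{m_j}A^*q_j\|\le1/j,\qquad\operatorname{dist}(v_j,X_{m_j})\le1/j. \tag{A.1}$$

For $i,j\ge1$ and a constant $\xi>0$ put

$$r_i=2^{-i},\qquad a_i=\xi2^{-i^2},\qquad p_{ij}=4r_iv_j.$$

The closed ball of radius $r_i$ around $p_{ij}$ lies in the shell $3r_i\le\|x\|\le5r_i$. These shells are disjoint, and centres in the same shell are $4\sqrt2\,r_i$ apart. Every $x\ne0$ thus has a neighbourhood that meets at most one ball.

Choose a smooth function $\zeta$ with $\zeta(0)=1$, $\zeta\ge1$ on $[0,1/4]$, $\zeta(1/4)=2$ and $\zeta=0$ on $[1,\infty)$. Define

$$c(x)=Ax+G(x),\qquad G(x)=\sum_{i,j}a_i\,\zeta\big(\|x-p_{ij}\|^2/r_i^2\big)\,q_j.$$

In shell $i$, the derivative of $G$ of order $m\ge0$ is bounded by $C_m\xi2^{mi-i^2}$. It is therefore bounded, and it is $o(\|x\|)$ as $x\to0$. Hence $G$ is $C^\infty$ and vanishes at $0$ with all its derivatives. Since $\|G'\|\le C_1\xi$, we can fix $\xi$ so that $c'(x)$ is surjective for all $x$.

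Given $f$, let $C_f=\sup_{\|x\|\le3}|f(x)|$. Call a pair $(i,\mu)$ *admissible* if

$$a_i>\mu^\alpha\quad\text{and}\quad3a_i^2>4C_f\mu. \tag{A.2}$$

Fix such a pair, put $n=m_j$, and let $j\to\infty$. For large $j$ the compact set

$$B=\{x\in X_n:\ \|x-p_{ij}\|\le r_i/2\}$$

contains $\hat p=\pi^X_np_{ij}$. As $c$ is Lipschitz and $c(p_{ij})=a_iq_j$, (A.1) gives

$$\Phi_n(\hat p,0,\mu)\le C_f+\frac{a_i^2}{2\mu}+o(1).$$

For $x\in B$ we have $\|x\|\le3$, and (A.1) also gives

$$\|c_n(x)\|\ge\langle c(x),q_j\rangle\ge a_i\,\zeta\big(\|x-p_{ij}\|^2/r_i^2\big)-3/j. \tag{A.3}$$

Uniformly for $x\in B$ with $\|x-p_{ij}\|=r_i/2$, it follows that

$$\Phi_n(x,0,\mu)\ge-C_f+\frac{4a_i^2}{2\mu}-o(1).$$

By (A.2), for large $j$ the minimum over $B$ is attained at a point $x$ with $\|x-p_{ij}\|<r_i/2$. This point is a local minimizer of $\Phi_n(\cdot,0,\mu)$ on $X_n$. It satisfies $\|x\|\le5r_i$ and, by (A.2) and (A.3), $\|c_n(x)\|>\mu^\alpha$.

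Now let $\mu_0$ be so small that $(1,\mu_0)$ is admissible. Let $i_k$ be the largest $i$ for which $(i,\tau^k\mu_0)$ is admissible. Then $i_k\to\infty$. Put $\lambda_0=0$, and take for $x_k$ the local minimizer just constructed for $(i_k,\tau^k\mu_0)$. Choose $j$ so large that $n_k=m_j$ also exceeds all earlier levels and satisfies $\epsilon_{n_k}<(\tau^k\mu_0)^2$.

By induction, every iteration takes Step 3b, with $\lambda_k=0$, $\mu_k=\omega_k=\tau^k\mu_0$ and $\eta_k=\mu_k^\alpha$. The run obeys S$(\epsilon)$, and $\|x_k\|\le5r_{i_k}\to0$. □

### B Proof of Theorem 4.4(iii)

The sequences

$$a_n=\max\{\theta_n/\delta_n,\ 2\theta_n^\alpha\},\qquad d_n=\theta_n/a_n\le\delta_n,\qquad r_n=(a_n+d_n)^{1/3}$$

tend to zero. Let $\psi(s)=\sin^2(\pi s/2)$, so that $\psi(0)=\psi'(0)=\psi'(1)=0$ and $\psi(1)=1$. On the spaces (4.2) define

$$f(t,s,y)=-t,\qquad c(t,s,y)=y+\sum_{n\ge0}(a_n+d_nt)\,\psi(s_n/r_n)\,e_n.$$

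Consider any finite sum $\sum_{n>m}b_n\psi(s_n/r_n)e_n$ with $0\le b_n\le r_n^3$. It vanishes at $s=0$ together with its first derivative, and its second derivative has norm at most $\|\psi''\|_\infty\sup_{n>m}r_n$. Applying this to $b_n=a_n$ and $b_n=d_n$ shows that the series converges in $C^2$, uniformly on bounded sets. Thus AS1 holds.

Each partial sum depends on finitely many variables and has finite-dimensional range, so $c'$ is compact. It is everywhere surjective because $\partial_yc=I$. Since $c'(0)(t,s,y)=y$, the origin is not a KKT point.

To check Definition 2.1(b), let $w=(t,s,0)$ with $s$ finitely supported. Such vectors are dense in $\ker c'(0)$. Given $x_k\to0$ as in that definition, set, for large $k$,

$$w_k=w-\big(0,\ 0,\ \pi^Y_{n_k-1}c'(x_k)w\big)\in X_{n_k}.$$

Then $w_k\to w$, and only the coordinate $n_k$ of $c'_{n_k}(x_k)w_k$ can be nonzero. Once $n_k$ is beyond the support of $s$, this coordinate has modulus at most $|t|d_{n_k}\le|t|\delta_{n_k}$. Hence $\delta$ resolves the tangent space at $0$.

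Finally, take $\lambda_0=0$, $n_k=k$ and $x_k=(0,r_ke_k,0)$, so that $c_k(x_k)=a_ke_k$. Suppose that iteration $k$ is in position 1, with $\lambda_k=0$ and $\mu_k=\theta_k$. Then (2.1) gives

$$\nabla_x\Phi_k(x_k,0,\theta_k)=\pi_k^X\Big(-1+\frac{a_kd_k}{\theta_k},\ 0,\ \frac{a_k}{\theta_k}e_k\Big)=0.$$

Since $a_k>\theta_k^\alpha=\eta_k$, Step 3b is taken, and the supposition holds for all $k$ by induction. The run obeys P$(\theta)$ and S$(\theta^2/2)$, and $x_k\to0$. □
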